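# The Maximal Number of Coherent Perfect Absorption Points in Chaotic Cavity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many coherent perfect absorption (CPA) points a network of $N$ cavities with $d$ localized absorbers can have when the energy and one overall loss-strength are tuned. Unless a lead is coupled with exactly its own hopping amplitude, there are at most $d(2N-d)$. Almost every network whose spectrum lies inside the band of the leads attains this bound, once the coupling is weak enough and the losses are graded steeply enough. The mechanism is a cascade of zeroes self-trapping. For large Gaussian cavities, a coupling and a grading ratio independent of $N$ and $d$ give a fraction $1-\epsilon$ of the bound with probability $1-\epsilon$. For time-reversal invariant or single-channel networks we prove a converse: at a fixed number of channels, and on average over a fixed tolerance of the contacts, approaching the bound requires a tuning range exponential in $d$. Fine-tuned networks escape this cost, and reach $2d(N-d)$ CPAs with equal absorbers.

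***Introduction –*** A lossy cavity can absorb a suitably shaped incident wave completely. This effect, coherent perfect absorption (CPA), is the time reverse of lasing at threshold [1]. It has been observed in simple optical resonators [2] and in disordered and chaotic microwave systems [3]. Because it requires a zero of the scattering matrix on the real axis, it typically occurs at isolated values of the energy and the loss-strength. Their number is the number of operating points that one device offers.

The random matrix theory of chaotic CPAs was introduced by Li, Suwunnarat, Fleischmann, Schanz and Kottos [4]. At weak coupling they assigned one CPA to each mode of the isolated network and derived the distribution of its loss-strength. They also observed that many zeros return to the real axis at strong loss and give a second CPA, which they called zeroes self-trapping. Fyodorov, Suwunnarat and Kottos [5] obtained the non-perturbative density of zeros for one absorber, and the mean fraction of zeros below the axis. That fraction counts downward minus upward crossings, so it does not give the total. Later work addressed the shape of absorption dips [6] and the measured abundance of scattering singularities [7]; see Ref. [8] for a recent review. To our knowledge, the largest possible number of CPAs has not been determined.

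In this paper we show how far the count of two CPAs per mode can be improved. For one absorber it cannot be improved at all. For $d$ absorbers the maximum is $d(2N-d)$, one exceptional coupling strength aside. Weakly coupled chaotic networks reach it through the choice of the loss profile alone. For time-reversal invariant (TRI) or single-channel networks with imprecise contacts, we also prove a lower bound on the range of losses that this requires.

Several ingredients have precedents. Our upper bound is a Bézout-type count, akin to the result that a suitably nonsingular $n\times n$ pencil changes inertia at most $n^2$ times [9]. The successive trapping of resonances by channels of unequal strength was studied in Ref. [10]. Our estimate of the sensitivity to loss is a form of the Schwarz–Pick inequality, recently applied to tunable scatterers [11]. The construction with equal absorbers uses a rational function of Newman's type [12].

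***Cavity networks and CPA conditions –*** We use the model of Ref. [4]. The isolated network is an $N\times N$ Hermitian matrix $H_0$, which is real in the TRI case. The cavities $1,\dots,d$ carry the losses $-i\gamma\Gamma$, where $\gamma>0$ is the tuning parameter and

$$\Gamma=\sum_{j=1}^d g_j|j\rangle\langle j|,\qquad g_j>0 .$$

We call $g_{\max}/g_{\min}$ the *contrast* of the profile.

There are $M\ge1$ leads, attached to distinct lossless cavities, so that $1\le d\le N-M$. We label these cavities by $m$ and write $P$ for the projector on them. The leads have hopping $t_L=-1$ and dispersion $E=-2\cos k$, with $0<k<\pi$. Contact $m$ has coupling $\kappa_m=w_m^2>0$ and may shift the energy of its cavity by a real amount $h_m$. Define

$$\mathcal H(k,\gamma)=H_0-E-i\gamma\Gamma+\sum_m\xi_m|m\rangle\langle m|,\qquad \xi_m=h_m-\kappa_me^{-ik},\tag{1}$$

and $\zeta=\det\mathcal H$. The scattering matrix is $S=-1-2i\sin k\,W^T\mathcal H(-k,\gamma)^{-1}W$, where $W$ has columns $w_m|m\rangle$. Hence $\det S=(-1)^M\zeta(k,\gamma)/\zeta(-k,\gamma)$.

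An eigenvector of $H_0$ that vanishes on all lossy and lead cavities is called *dark*. Dark states decouple from the scattering, and we assume there are none, as is true for almost every $H_0$. If $\mathcal H\psi=0$, the imaginary part of $\psi^\dagger\mathcal H\psi$ gives the flux balance

$$\gamma\,\psi^\dagger\Gamma\psi=\sin k\sum_m\kappa_m|\psi_m|^2 .\tag{2}$$

When $\gamma\sin k<0$, Eq. (2) would make $\psi$ dark, so $\zeta\neq0$ there. The CPA points, defined by $\det S=0$, are therefore the zeros of $\zeta$ with $0<k<\pi$ and $\gamma>0$. We denote their number by $\mathcal N$.

To describe contacts of nominal coupling $\kappa$ and relative tolerance $0<s\le1$, we use the box

$$\mathcal B(\kappa,s):\qquad 0\le h_m\le s\kappa,\qquad \kappa\le\kappa_m\le(1+s)\kappa .\tag{3}$$

In this box $|\xi_m|\le3\kappa$. The contacts of Ref. [4] are the corner $h_m=0$, $\kappa_m=\kappa$.

A *Gaussian cavity* is $H_0=(\rho_0/2)V$, where $V$ is a GOE ($\beta=1$) or GUE ($\beta=2$) matrix with density proportional to $e^{-\beta N\operatorname{tr}V^2/4}$. The semicircle radius $0<\rho_0<2$ is fixed. The probability that $\|H_0\|>1+\rho_0/2$ is exponentially small in $N$ [13].

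***Maximal number of CPAs –*** We start with a bound that needs no randomness and no weak coupling.

**Theorem 1.** *If $\kappa_m\ne1$ for all $m$, then*

$$\mathcal N\le D\equiv d(2N-d).\tag{4}$$

*Proof.* Write $\zeta=p(z,\gamma)$ with $z=e^{ik}$, and put $\tilde p(z,\gamma)=p(1/z,-\gamma)$. For real $k$ and $\gamma$ we have $\mathcal H(-k,-\gamma)=\mathcal H(k,\gamma)^\dagger$, so $\tilde p$ is the complex conjugate of $p$. Each CPA thus gives two common zeros of $p$ and $\tilde p$, namely $(z,\gamma)$ and $(1/z,-\gamma)$.

Both functions are polynomials of degree $d$ in $\gamma$. The coefficient of $\gamma^l$ contains only powers $z^n$ with $|n|\le N-l$. Let $\mathrm{Res}(z)$ be their resultant in $\gamma$, the determinant of the $2d\times2d$ Sylvester matrix. Each of its terms is a product of $2d$ coefficients whose indices $l$ sum to $d^2$. So $\mathrm{Res}$ contains only powers $z^n$ with $|n|\le 2dN-d^2=D$.

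The coefficient of $z^D$ is the resultant of the limits of $z^{-N}p(z,zy)$ and $z^{-N}\tilde p(z,zy)$ as $z\to\infty$. These limits are

$$\prod_j(1-ig_jy)\qquad\text{and}\qquad\prod_m(1-\kappa_m)\prod_j(1+ig_jy).$$

Their roots lie in opposite half-planes. Hence $\mathrm{Res}\not\equiv0$, and it has at most $2D$ nonzero roots, counted with multiplicity.

Suppose that $\ell$ CPAs share the same $k$. Then $\ell\le d$, because $p(z,\cdot)$ does not vanish for $\gamma<0$. The Sylvester matrix at $z$ annihilates the $\ell$ independent vectors $(1,\gamma,\dots,\gamma^{2d-1})^T$, so $\mathrm{Res}$ vanishes there to order at least $\ell$. The same holds at $1/z$, which lies on the lower half of the unit circle. Summing over $k$ gives $2\mathcal N\le2D$. ∎

The restriction on $\kappa_m$ is needed. Take two cavities of zero energy joined by a hopping $\sqrt2$, with $g_1=1$, $\kappa_2=1$ and $h_2=0$. Then $\zeta=ie^{ik}(2\sin k-\gamma)$ vanishes on a whole curve.

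***Cascade of zeroes self-trapping –*** Consider the graded profile

$$g_j=q^{\,j-1},\qquad 0<q\le\kappa^3,\tag{5}$$

with contacts in $\mathcal B(\kappa,1)$. As $\gamma$ grows, the absorbers become overdamped one after another, and each then expels the field. After $j$ such steps the relevant modes are those of $H^{(j)}$, the matrix $H_0$ with cavities $1,\dots,j$ deleted.

Let $\psi$ be a normalized mode of $H^{(j)}$, extended by zeros, with energy $\lambda=-2\cos k_\lambda$. Put

$$a=|\psi_{j+1}|^2\ \ (j<d),\qquad b=|(H_0\psi)_j|^2\ \ (j>0),\qquad \nu=\sin k_\lambda\sum_m\kappa_m|\psi_m|^2 .$$

To leading order, the mode is absorbed in cavity $j$ at the decreasing rate $b/(\gamma g_j)$ and in cavity $j+1$ at the increasing rate $\gamma g_{j+1}a$. Each rate passes once through the radiative rate $\nu$. This suggests CPAs near

$$\gamma^{\uparrow}=\frac{b}{g_j\nu}\ \ (j>0),\qquad\gamma^{\downarrow}=\frac{\nu}{g_{j+1}a}\ \ (j<d).\tag{6}$$

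For $j=0$, the value $\gamma^\downarrow$ is the formula of Ref. [4]. The total number of values in Eq. (6) is

$$N+2\sum_{j=1}^{d-1}(N-j)+(N-d)=d(2N-d),\tag{7}$$

which is exactly the bound (4).

**Theorem 2.** *Take the profile (5) and any contacts in $\mathcal B(\kappa,1)$.*

*(a) For Lebesgue-almost every real symmetric $H_0$ with $\|H_0\|<2$, there is $\kappa_0>0$ such that $\mathcal N=d(2N-d)$ whenever $\kappa\le\kappa_0$. The same holds for complex Hermitian $H_0$.*

*(b) For every $\epsilon>0$ there are $\kappa_0>0$ and $N_0$, depending only on $\epsilon$, $M$ and $\rho_0$, with the following property. For $N\ge N_0$ and any $d\le N-M$, a Gaussian cavity has, with probability at least $1-\epsilon$,*

$$\mathcal N\ge(1-\epsilon)\,d(2N-d)$$

*simultaneously for all $\kappa\le\kappa_0$ and all such profiles and contacts.*

*In both cases the CPAs counted lie in the range $q^{1/2}<\gamma<q^{1/2-d}$.*

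The proof is in the Supplemental Materials. For one absorber, part (a) gives exactly $2N-1$ CPAs, so the two families of Ref. [4] are complete. Part (b) shows that the cascade does not require $\kappa$ or $q$ to vanish as the system grows. When $d$ is proportional to $N$, a chaotic cavity then has of order $N^2$ CPAs.

***Cost of the cascade –*** The cascade uses a range of $\gamma$ that is exponential in $d$. We now show when this is unavoidable. An overline denotes the uniform average over the contacts in $\mathcal B(\kappa,s)$, with $H_0$ and $\Gamma$ fixed. We write $\mathcal N(\gamma_-,\gamma_+)$ for the number of CPAs with $\gamma_-\le\gamma\le\gamma_+$.

**Theorem 3.** *Assume that $H_0$ is real or that $M=1$.*

*(a) For every such network, every profile and every $\kappa>0$,*

$$\overline{\mathcal N(\gamma_-,\gamma_+)}\le\frac{36\pi M^3}{s^2}\,N\ln\frac{\gamma_+}{\gamma_-}.\tag{8}$$

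*(b) For a Gaussian cavity and $\kappa\le(2-\rho_0)/12$, the following holds with probability at least $1-C/N$. For every $d$ and every profile of contrast at most $Q$,*

$$\overline{\mathcal N}\le\frac{CM^3}{s^2}\,N\ln\frac{QN}{\kappa}.\tag{9}$$

*Here $C$ depends only on $\rho_0$.*

*Proof of (a).* We solve the CPA condition for one contact and bound the area that this solution sweeps.

Let $\ell$ be the dimension of $\ker\mathcal H$ at a CPA. By Eq. (2), a null vector with $P\psi=0$ would be dark. So $P$ is injective on $\ker\mathcal H$, and likewise on $\ker\mathcal H^T$. These kernels coincide if $H_0$ is real, and $\ell=1$ if $M=1$. In either case there is a set $I$ of $\ell$ lead cavities such that restriction to $I$ is bijective on both kernels.

Deleting the rows and columns $I$ from $\mathcal H$ leaves an invertible matrix. Indeed, suppose that $\chi$ vanishes on $I$ and $\mathcal H\chi$ vanishes off $I$. Pairing with $\ker\mathcal H^T$ gives $\mathcal H\chi=0$, and then $\chi=0$.

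The Schur complement on $I$ therefore exists, and it is zero because its kernel has dimension $\ell$. Its diagonal entries give $\xi_m=Z_m(k,\gamma)$ for $m\in I$. The functions $Z_m$ are smooth where the deleted matrix is invertible, and do not depend on the contacts in $I$. Since $\sin k>0$, these equations determine $(h_m,\kappa_m)_{m\in I}$ as a smooth function of $(k,\gamma)$. For $\ell\ge2$ its image has measure zero in $\mathbb R^{2\ell}$, so by Fubini's theorem such CPAs do not affect the average.

For $\ell=1$ choose $I=\{m\}$, with $|\psi_m|$ largest among the lead cavities. Normalize the null vectors $\psi$ of $\mathcal H$ and $\varphi$ of $\mathcal H^T$ by $\psi_m=\varphi_m=1$. Then $|P\psi|^2\le M$ and $|P\varphi|^2\le M$. Fix the other contacts, differentiate $\mathcal H\psi=0$, and multiply by $\varphi^T$:

$$dh_m-e^{-ik}d\kappa_m=A_k\,dk+A_\gamma\,d\gamma,$$

$$A_k=2\sin k\,\varphi^T\psi-ie^{-ik}\varphi^TWW^T\psi,\qquad A_\gamma=i\varphi^T\Gamma\psi .$$

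The Jacobian $J$ of $(k,\gamma)\mapsto(h_m,\kappa_m)$ thus obeys $|J|\le|A_k||A_\gamma|/\sin k$. The Cauchy–Schwarz inequality and Eq. (2), applied to $\psi$ and $\varphi$, give

$$|A_\gamma|\le 2\kappa M\sin k/\gamma .\tag{10}$$

To bound $A_k$, let $G=(H_0-i\gamma\Gamma-i\kappa P-E)^{-1}$, which does not depend on the position of the contacts in the box. The $N$ poles of $\operatorname{tr}G$ lie below the real axis, so $\int\operatorname{Im}\operatorname{tr}G\,dE=\pi N$. Also $(G-G^\dagger)/2i=G(\gamma\Gamma+\kappa P)G^\dagger$, so $\kappa\|GP\|^2\le\operatorname{Im}\operatorname{tr}G$.

Now $\psi=-G\sum_{m'}(\xi_{m'}+i\kappa)\psi_{m'}|m'\rangle$ with $|\xi_{m'}+i\kappa|\le4\kappa$. Hence $|\psi|^2\le16\kappa M\operatorname{Im}\operatorname{tr}G$. The same bound holds for $\varphi$, using $G^T$. Therefore

$$|A_k|\le16\kappa M\,\frac{dE}{dk}\operatorname{Im}\operatorname{tr}G+2\kappa M .\tag{11}$$

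The right-hand side has integral at most $18\pi\kappa MN$ over $0<k<\pi$.

By the area formula [14], the integral over $(h_m,\kappa_m)$ of the number of these CPAs equals $\iint|J|\,dk\,d\gamma$, taken over the points where they occur. By Eqs. (10) and (11), this is at most $36\pi\kappa^2M^2N\ln(\gamma_+/\gamma_-)$. Divide by the area $(s\kappa)^2$, average over the other contacts, and sum over $m$. ∎

Part (b) is proved in the Supplemental Materials. Since $D\ge dN$, Eq. (8) shows that reaching half of the bound (4) on average requires

$$\frac{\gamma_+}{\gamma_-}\ge\exp\!\left(\frac{s^2d}{72\pi M^3}\right).\tag{12}$$

Theorem 2(b) achieves this count with the ratio $\kappa^{-3d}$ at fixed $\kappa$. The cascade is thus optimal up to the constant in the exponent.

The two theorems also determine how many CPAs a given contrast allows. Take a GOE cavity, or a GUE cavity with $M=1$. Fix $M$, $\rho_0$, $s$, $\epsilon<1/2$ and a sufficiently small $\kappa$. For large $N$ and $Q\ge N$, with probability at least $1-2\epsilon$,

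$$\sup\overline{\mathcal N}\asymp N\min(d,\ln Q).\tag{13}$$

The supremum is over profiles of contrast at most $Q$ on the cavities $1,\dots,d'$, with $d'\le d$. The symbol $\asymp$ means equality up to factors that depend only on the fixed parameters. The upper bound follows from Eqs. (4) and (9). The lower bound is Theorem 2(b) with $q=\kappa^3$ and $d'=\min(d,\,1+\lfloor\ln Q/\ln q^{-1}\rfloor)$.

***Equal absorbers –*** In the setting of Eq. (9), equal absorbers give only $O(N\ln N)$ CPAs on average at fixed $\kappa$, $s$ and $M$, however many absorbers there are. Fine tuning removes this limitation.

**Theorem 4.** *Let $H'$ be a lossless network of $N-d$ cavities with simple spectrum and $\|H'\|<2$. Attach $M$ leads with $\kappa_m=w^2$ and $h_m=0$, and assume that no mode vanishes on all lead cavities. Fix $0<\eta_1<\dots<\eta_{2d}$ and $\theta>0$. For all small $w$, one can add $d$ cavities with $g_j=1$ so that the network has at least $2d(N-d)$ CPAs, with $N-d$ of them in each window $|w\gamma-\eta_n|\le\theta$. The enlarged network is TRI if $H'$ is.*

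*Proof.* Decrease $\theta$ so that the windows are disjoint and contain only positive values. Put

$$\Pi(\eta)=\prod_{n=1}^{2d}(\eta_n+\eta),\qquad f(\eta)=\frac{\Pi(\eta)-\Pi(-\eta)}{\Pi(\eta)+\Pi(-\eta)} .$$

The denominator is positive for real $\eta$. So $1-f$ vanishes only at the $\eta_n$, and changes sign at each of them.

We have $f(it)=i\tan\vartheta(t)$, where $\vartheta(t)=\sum_n\arctan(t/\eta_n)$ increases from $0$ to $d\pi$ on $t>0$. Let $\varepsilon_j$ solve $\vartheta(\varepsilon_j)=(j-\frac12)\pi$. The $2d$ poles of $f$ are then $\pm i\varepsilon_j$, and $f(\infty)=0$. Hence

$$f(\eta)=\sum_{j=1}^d\frac{\alpha_j\eta}{\varepsilon_j^2+\eta^2},\qquad\alpha_j=\frac{2}{\vartheta'(\varepsilon_j)}>0 .$$

Let $\psi^{(l)}$ be the normalized modes of $H'$, chosen real if $H'$ is real, with energies $\lambda_l=-2\cos k_l$. Put $c_l=|P\psi^{(l)}|^2$ and $v=\sum_l\sqrt{c_l\sin k_l}\,\psi^{(l)}$. Give the new cavity $j$ the energy $\varepsilon_j/w$, and couple it to $H'$ through the vector $\sqrt{w\alpha_j}\,v$.

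Eliminating the new cavities turns $\mathcal H$ into $H'-E+UTU^\dagger$. Here $U$ has the columns $|m\rangle$ and $v$, and with $\eta=w\gamma$,

$$T=-w^2\operatorname{diag}\Big(e^{-ik},\dots,e^{-ik},\ \sum_j\frac{\alpha_j}{\varepsilon_j-wE-i\eta}\Big).$$

On the rectangle $|E-\lambda_l|\le w$, $|\eta-\eta_n|\le\theta$, we have $\|T\|=O(w^2)$. With $u=U^\dagger\psi^{(l)}$,

$$\operatorname{Im}u^\dagger Tu=w^2c_l\sin k_l\,[1-f(\eta)]+O(w^3).$$

For small $w$ the $2d(N-d)$ rectangles are disjoint, and Lemma S1 below gives a CPA in each. ∎

The $\eta_n$ may be arbitrarily close together. All these CPAs can therefore lie in a range with $\gamma_+/\gamma_-$ arbitrarily close to one. This shows that the average in Eq. (8) cannot be dropped.

***Conclusions –*** Apart from the exceptional coupling $\kappa_m=1$, a network of $N$ cavities with $d$ absorbers has at most $d(2N-d)$ CPA points. Repeated self-trapping attains this number in almost every network with spectrum inside the band, at weak coupling and steep grading. For TRI or single-channel networks with imprecise contacts, an exponential tuning range is necessary to approach it. Two questions remain open. For equal absorbers we have located the maximum only between $D-d^2$ and $D$. We have also not proved Theorem 3 for several channels with broken TRI.

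## Supplemental Materials

***Existence of a CPA near a mode –*** Let $H'$ be Hermitian, with a simple eigenvalue $\lambda$ and normalized eigenvector $\psi$. For a matrix $U$ with the same number of rows, put

$$u=U^\dagger\psi,\qquad F(E)=U^\dagger(H'-E)^{-1}U,\qquad R(E)=F(E)-\frac{uu^\dagger}{\lambda-E}.\tag{S1}$$

On an interval around $\lambda$ that contains no other eigenvalue, $R$ is continuous and nondecreasing as a Hermitian matrix.

**Lemma S1.** *Suppose that $\lambda$ is the only eigenvalue with $|E-\lambda|\le r$. Let $T(E,\gamma)$ be continuous on the rectangle $|E-\lambda|\le r$, $\gamma_1\le\gamma\le\gamma_2$. Assume that on this rectangle*

$$\|R\|\le L,\qquad\|T\|\le t,\qquad 2Lt\le1,\qquad 2t|u|^2<r .$$

*Assume also that on the edges $\gamma=\gamma_1$ and $\gamma=\gamma_2$, the quantity $\operatorname{Im}u^\dagger Tu$ has opposite signs and modulus greater than $2Lt^2|u|^2$. Then $\det(H'-E+UTU^\dagger)$ vanishes somewhere in the rectangle.*

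*Proof.* The determinant equals $\det(H'-E)\det(1+FT)$. Separating the rank-one part of $F$ gives

$$\prod_{\lambda'\ne\lambda}(\lambda'-E)\,\det(1+RT)\,\Phi,\qquad\Phi=\lambda-E+u^\dagger T(1+RT)^{-1}u,$$

where the product runs over the other eigenvalues. The identity extends to $E=\lambda$ by continuity.

We have $\|T(1+RT)^{-1}\|\le2t$ and $\|T(1+RT)^{-1}-T\|\le2Lt^2$. Thus $\operatorname{Re}\Phi$ has opposite signs on the edges $E=\lambda\pm r$, and $\operatorname{Im}\Phi$ has opposite signs on the other two edges. By the Poincaré–Miranda theorem [15], a continuous function with these sign properties has a zero in the rectangle. ∎

***Regular modes –*** Assume $\|H_0\|\le2$ and take $H'=H^{(j)}$. For $n\le j$, let $B_n$ be column $n$ of $H_0$ with its first $j$ entries removed. Choose the following columns for $U$:

- $|m\rangle$ for each lead cavity;
- $2^{-(n-j-1)}|n\rangle$ for $j<n\le d$;
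- $2^{-(j-n)}B_n$ for $1\le n\le j$.

Since $|B_n|\le2$, we have $\operatorname{tr}U^\dagger U\le M+7$. The geometric weights are what makes the estimates independent of $d$. The components of $u$ with $n=j+1$ and $n=j$ have squared moduli $a$ and $b$. We also put $c=|P\psi|^2$.

For $0<\delta\le1$, call a mode *$\delta$-regular* if:

1. $\lambda$ is simple and farther than $4\delta/N$ from the other eigenvalues of $H^{(j)}$;
2. $a$, $b$ and $c$, where defined, are at least $\delta/N$;
3. $|u|^2\le1/(\delta N)$, and $\|R(E)\|\le2/\delta^2$ for $|E-\lambda|\le\delta/N$.

**Lemma S2.** *Let $\|H_0\|\le\rho<2$ and $\delta\le1-\rho/2$. There is $\kappa_0(\rho,\delta)>0$ with the following property. For $\kappa\le\kappa_0$, the profile (5) and contacts in $\mathcal B(\kappa,1)$, every $\delta$-regular mode gives one CPA for each of its values in Eq. (6). These CPAs are all distinct and lie in $q^{1/2}<\gamma<q^{1/2-d}$.*

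*Proof.* All implicit constants depend only on $\rho$ and $\delta$. Put $x=\gamma g_{j+1}$ and $y=1/(\gamma g_j)$, with $x=0$ for $j=d$ and $y=0$ for $j=0$. Then $xy\le q$. We may assume $4q\le1$.

Let the subscript $o$ denote the block of cavities $1,\dots,j$. The corresponding block of $\mathcal H$ is

$$(\gamma\Gamma_o)^{1/2}(X-i)(\gamma\Gamma_o)^{1/2},\qquad X=(\gamma\Gamma_o)^{-1/2}\big((H_0)_o-E\big)(\gamma\Gamma_o)^{-1/2}.$$

The matrix $X$ is Hermitian, so this block is invertible. Moreover $\|(X-i)^{-1}\|\le1$ and $\|(X-i)^{-1}-i\|\le\|X\|\le4y$.

The Schur complement is $H^{(j)}-E+UTU^\dagger$, where $T$ has the three diagonal blocks

$$\operatorname{diag}(\xi_m),\qquad-ix\operatorname{diag}\big((4q)^{n-j-1}\big),\qquad-y\Lambda(X-i)^{-1}\Lambda,$$

with $\Lambda=\operatorname{diag}\big((4q)^{(j-n)/2}\big)$. Consequently $\|T\|\le\max(3\kappa,x,y)$, and

$$\Big|\operatorname{Im}u^\dagger Tu-\sin k\sum_m\kappa_m|\psi_m|^2+xa+yb\Big|\le\big(4q(x+y)+4y^2\big)|u|^2 .\tag{S2}$$

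Take $r=\sqrt\kappa/N$, which is at most $\delta/N$ for small $\kappa$. For $\gamma^\downarrow$ use the rectangle with $\nu/2\le xa\le3\nu/2$, and call $x$ the active variable. For $\gamma^\uparrow$ use $\nu/2\le yb\le3\nu/2$, and call $y$ active.

With $\sigma=\sqrt{1-\rho^2/4}$, regularity gives $\sigma\delta\kappa/N\le\nu\le2\kappa/(\delta N)$. The active variable therefore lies in $[\sigma\delta^2\kappa/2,\ 3\kappa/\delta^2]$. The other variable is $O(\kappa^2)$, because $xy\le\kappa^3$. Also $\sin k-\sin k_\lambda=O(\sqrt\kappa)$. On the two edges of constant $\gamma$, Eq. (S2) now gives

$$\operatorname{Im}u^\dagger Tu=\pm\nu/2+O(\kappa^{3/2}/N),$$

with opposite signs.

Take $L=2/\delta^2$ and $t=3\kappa/\delta^2$. Then $2Lt=O(\kappa)$, $2t|u|^2=O(\kappa/N)$ and $2Lt^2|u|^2=O(\kappa^2/N)$. For small $\kappa$, all hypotheses of Lemma S1 hold, and the rectangle contains a CPA.

For small $\kappa$ the active variable also lies in $(\sqrt q,1)$. The CPAs of type $\uparrow$ from $H^{(j)}$ then have $q^{1-j}<\gamma<q^{1/2-j}$. Those of type $\downarrow$ have $q^{1/2-j}<\gamma<q^{-j}$. These $2d$ ranges are disjoint. Within one range, the rectangles are disjoint in energy by condition 1. ∎

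**Lemma S3.** *For a Gaussian cavity, count modes only on the event $\|H_0\|\le2$. For every $j$, the expected number of modes of $H^{(j)}$ that violate condition 1 or 2 is at most $C\sqrt\delta\,N$, where $C$ depends only on $\rho_0$. At most $3(M+7)\delta N$ modes satisfy condition 1 but violate condition 3.*

*Proof.* The matrix $H^{(j)}$ is a GOE or GUE matrix of size $N-j$ with off-diagonal variance $\rho_0^2/(4N)$.

For condition 1 we use Theorem 2 of Ref. [16]. For an $n\times n$ matrix normalized like $V$, it bounds the number $n_I$ of eigenvalues in an interval $I$ by $\mathbb E[n_I(n_I-1)]\le(C|I|n)^2$. After rescaling, $H^{(j)}$ obeys $\mathbb E[n_I(n_I-1)]\le(C|I|N)^2$. Cover $[-2,2]$ by $O(N/\delta)$ intervals of length $8\delta/N$, spaced by $4\delta/N$. The number of violations is at most $\sum_In_I(n_I-1)$, whose mean is $O(\delta N)$.

For condition 2, each eigenvector is, up to its phase, uniform on the unit sphere in a space of dimension at most $N$. A given component thus has squared modulus below $\delta/N$ with probability $O(\sqrt\delta)$. This handles $a$ and $c$. The vector $B_j$ is independent of $H^{(j)}$, so $B_j^\dagger\psi$ is a real or complex Gaussian of variance $\rho_0^2/(4N)$. This gives the same bound for $b$.

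The estimate for condition 3 is deterministic. The sum of $|u|^2$ over all modes is $\operatorname{tr}U^\dagger U$. So at most $(M+7)\delta N$ modes have $|u|^2>1/(\delta N)$.

To control $R$ we use a matrix version of Boole's argument [17]. If $F(E)$ has an eigenvalue $\phi$ with $|\phi|>\delta^{-2}$, then $E$ is an eigenvalue of $H^{(j)}+\alpha UU^\dagger$ for $\alpha=-1/\phi$. As $\alpha$ runs from $-\delta^2$ to $\delta^2$, the ordered eigenvalues of this matrix are nondecreasing, and their sum grows by $2\delta^2\operatorname{tr}U^\dagger U$. Hence the set $\{E:\|F(E)\|>\delta^{-2}\}$ has measure at most $2(M+7)\delta^2$.

For modes obeying condition 1, the intervals $\lambda\pm[\delta/N,2\delta/N]$ are disjoint. At most $2(M+7)\delta N$ of them lie entirely in that set. Every remaining mode with $|u|^2\le1/(\delta N)$ has a point $E_\pm$ in each of its two intervals where, by Eq. (S1), $\|R(E_\pm)\|\le2/\delta^2$. Monotonicity of $R$ extends this bound to $[E_-,E_+]$. ∎

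***Proof of Theorem 2 –*** (a) Let $\delta\to0$ in Lemma S3. Almost surely on $\|H_0\|<2$, all $H^{(j)}$ have simple spectra and all the numbers $a$, $b$, $c$ are positive. The Gaussian density is positive everywhere, so this holds Lebesgue-almost everywhere. For such an $H_0$, every mode is $\delta$-regular once $\delta$ is small. Lemma S2 and Eq. (7) give $\mathcal N\ge D$. Taking $\kappa_0<1/2$, Theorem 1 gives equality.

(b) Take $\rho=1+\rho_0/2$, and choose $N_0$ so that $\|H_0\|>\rho$ has probability at most $\epsilon/2$. On the complementary event, each mode that is not regular removes at most two CPAs from the count (7). By Lemma S3, the expected number removed is at most $C'\sqrt\delta\,dN\le C'\sqrt\delta\,D$, where $C'$ depends only on $M$ and $\rho_0$. Choose $\delta\le1-\rho/2$ with $C'\sqrt\delta\le\epsilon^2/2$. By Markov's inequality, more than $\epsilon D$ are removed with probability at most $\epsilon/2$. Regularity depends only on $H_0$, so Lemma S2 applies to all admissible couplings and profiles at once. ∎

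***Proof of Theorem 3(b) –*** We confine all CPAs to one window of $\gamma$ and apply Eq. (8).

Use Lemma S3 with $\delta=N^{-6}$ and sum over $j$. With probability at least $1-C/N$, we have $\|H_0\|\le1+\rho_0/2$, and every $H^{(j)}$ with $j\le N-M$ has gaps above $4N^{-7}$ and $c\ge N^{-7}$ for all its modes. On this event, for every real $E$ and every vector $\chi$,

$$|(H^{(j)}-E)\chi|+|P\chi|\ge\mu|\chi|,\qquad\mu=N^{-11}.\tag{S3}$$

To see this, take $|\chi|=1$ and let $\chi'$ be its part orthogonal to the mode nearest to $E$. Then $|\chi'|\le\frac12N^7|(H^{(j)}-E)\chi|$ and $|P\chi|\ge\sqrt c-2|\chi'|$. Together these give Eq. (S3).

Let $\psi$ be a unit null vector at a CPA. The real part of $\psi^\dagger\mathcal H\psi=0$ gives $|E|\le\|H_0\|+3\kappa\le2-(2-\rho_0)/4$. So $\sin k\ge\sigma_0$ for some $\sigma_0\in(0,1]$ depending only on $\rho_0$. Note also that $|\xi_m|\le1$.

For the lower end of the window, Eq. (2) gives $|P\psi|^2\le\gamma g_{\max}/(\kappa\sigma_0)$. Moreover $|(H_0-E)\psi|\le\gamma g_{\max}+|P\psi|$. Equation (S3) with $j=0$ yields

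$$\mu\le\gamma g_{\max}+2\sqrt{\frac{\gamma g_{\max}}{\kappa\sigma_0}},\qquad\text{so}\qquad\gamma\ge\frac{\kappa\sigma_0\mu^2}{9g_{\max}} .$$

For the upper end, write $\psi=\psi_o+\chi$, where $\psi_o$ is the part on the $d$ lossy cavities. The lossy rows of $\mathcal H\psi=0$ give $\gamma|\Gamma\psi|\le4$. Hence $|\psi_o|\le4/(\gamma g_{\min})$, and Eq. (2) gives $|P\psi|^2\le16/(\kappa\sigma_0\gamma g_{\min})$. The other rows give $|(H^{(d)}-E)\chi|\le2|\psi_o|+|P\psi|$. Since $|\chi|\ge1-|\psi_o|$, Eq. (S3) with $j=d$ yields

$$\mu\le\frac{12}{\gamma g_{\min}}+\frac{8}{\sqrt{\kappa\sigma_0\gamma g_{\min}}},\qquad\text{so}\qquad\gamma\le\frac{100}{\kappa\sigma_0\mu^2g_{\min}} .$$

This window is the same for all contacts in the box. The ratio of its endpoints is at most $900\,QN^{44}/(\kappa\sigma_0)^2$, so Eq. (8) gives Eq. (9). ∎
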